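# Multi-Agent Primal-Dual Optimization without Dual Synchrony or Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hale, Nedić and Egerstedt showed by example that their asynchronous primal-dual method can fail when agents hold different values of the dual variable. We study what an arbitrary dual update law can achieve in that situation. A cloud posts dual values, which reach the agents in order but with unbounded delays and losses. The agents start from a common dual value and report exact best responses for a regularized Lagrangian, without timestamps. The cloud does not know the costs and may run any deterministic law. For non-separable problems, no law always converges, even with two scalar agents and one constraint. For separable problems, we give a law that converges to the regularized saddle point on every schedule, but dropping synchrony is exponentially expensive. With a fixed number $N$ of agents, one constraint and dual regularization of order at most $\epsilon$, the worst-case number of asynchronous cycles needed to bring the dual residual below $\epsilon$ is $\Theta(\epsilon^{-N})$. A one-bit acknowledgment would reduce this to $O(\log(1/\epsilon))$. With any number of constraints, $O(\epsilon^{-2N-4})$ cycles suffice.

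## I. Introduction

Communication networks and power systems are often coordinated through prices. A central computer, called the cloud here, posts a dual variable, observes how the agents react, and revises it. When communication is unreliable, different agents react to different past prices, and the cloud may be unable to tell which price produced a given reaction.

Hale, Nedić and Egerstedt [1] proposed a cloud-based method with a single synchrony requirement: all agents must use the same dual value. They supported this requirement with an example in which their update law oscillates without it. The requirement was retained in the block-based method of [2]. However, an example for one law does not show whether the obstacle lies in that law or in the information available to the cloud. This paper asks whether *any* law can do without dual synchrony, and at what cost.

The question has content only if reports are unlabelled. If agents echo even one bit attached to each price, the cloud can restore synchrony by waiting for all the echoes. We therefore let the cloud see the agents' states and nothing else, as when price-taking users are observed through meters. Prices arrive in order, the agents share an initial price, and their reports are exact best responses. The cloud is deterministic, has unlimited memory and computing power, and knows everything about the problem except the cost. In this model we prove three results.

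1. **For non-separable problems, dual synchrony is necessary.** Every law fails on one of three explicit quadratic problems with two agents (Theorem 4). If the agents always agree on the price, a convergent law exists even without timestamps.
2. **For separable problems, it is not necessary.** One law converges to the regularized saddle point for every cost and every schedule (Theorem 1).
3. **Each unsynchronized copy of the price multiplies the cost of solving a separable problem.** Let $K\ge 20N$ be the normalized inverse accuracy defined in Section II-C. With one constraint, the optimal worst-case number of cycles satisfies
$$\Big(\frac{K}{20N}\Big)^N\le T(N,K)\le 6\,(17NK)^N .$$
With any number of constraints it is at most $(C_0N^2K)^{2N+4}$, for an absolute constant $C_0$ (Theorems 2 and 3).

The exponent $N$ comes from a single ambiguity. An agent whose state does not change may be indifferent to the recent prices, or it may not have received them. When its state finally changes, it could be replaying every price posted so far. Each experiment on that agent must then be repeated until such a replay is ruled out, and these repetitions become the possible replay of the next agent.

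Earlier convergence results use information that is absent here. Asynchronous dual methods for separable problems [4]–[6] assume bounded delays and use stepsizes that depend on the bound. Delay-adaptive stepsizes [7] measure delays with timestamps. The method of [8] tolerates unbounded delays, but each worker replies to the particular iterate it was sent. Online learning without timestamps [9], [10] assumes that each query is answered once, so that outstanding answers can be counted. We use total asynchrony in the sense of [3, Ch. 6], with order preserved. To our knowledge, neither a law that converges for all separable problems nor a lower bound for all laws was known for unlabelled reports in this setting.

Several of our tools come from other fields. The lower bounds use indistinguishable executions, in the tradition of [11]. Our measurement procedure imitates the alternating bit protocol [12], with the agent's demand serving as the bit. Counting messages until stale ones are exhausted, and the exponential costs this can cause, appear in work on channels that reorder packets [13], [14]. Here the channels preserve order, and the growth comes instead from broadcasting one price to many agents. The proof of exact convergence is a finite-injury argument, a technique from computability theory [15].

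Section II sets up the model. Section III constructs the cloud's law, and Section IV proves its convergence and the upper bounds. Section V proves the lower bound, Section VI treats non-separable problems, and Section VII concludes.

## II. Multi-Agent Optimization with Unsynchronized Dual Variables

All norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $[N]=\{1,\dots,N\}$.

### A. Problem Statement

Agent $i\in[N]$ controls $x_i\in X_i$, and $X=X_1\times\dots\times X_N$. The underlying problem is to minimize $f(x)$ over $X$ subject to $g(x)\le0$, where $g$ has $m$ components.

**Assumption 1.** The sets $X_i\subset\mathbb R^{n_i}$ and $M\subset\mathbb R^m_+$ are non-empty, compact and convex, and $M$ has diameter at most $R$. The function $f$ and the components of $g$ are convex and $C^2$. ◊

Following [1], fix $\alpha,\beta>0$ and set
$$L(x,\mu)=f(x)+\frac\alpha2\|x\|^2+\mu^Tg(x)-\frac\beta2\|\mu\|^2 .$$
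The goal is the unique saddle point $(\hat x,\hat\mu)$ of $L$ on $X\times M$. We call the elements of $M$ *prices*. Put $\xi(\mu)=\arg\min_{x\in X}L(x,\mu)$ and $Y(\mu)=g(\xi(\mu))$. The saddle point is characterized by
$$\hat x=\xi(\hat\mu),\qquad \hat\mu=\Pi_M[Y(\hat\mu)/\beta].\tag{1}$$

**Definition 1.** The problem is *separable* if $f(x)=\sum_if_i(x_i)$ and $g(x)=\sum_ig_i(x_i)$, with each $g_i$ taking values in $\mathbb R^m$. The *response* of agent $i$ to $\mu$ is then $y_i(\mu)=g_i(\xi_i(\mu))$. We write $\ell=G^2/\alpha$, where $G$ is a common Lipschitz constant of the $g_i$ on the sets $X_i$. ◊

The next two lemmas are standard. For the first, see also [16, Lemma 4.1].

**Lemma 1.** In a separable problem, for all $\mu,\nu\in M$,
$$(\nu-\mu)^T\big(y_i(\mu)-y_i(\nu)\big)\ge\alpha\|\xi_i(\mu)-\xi_i(\nu)\|^2\ge\frac1\ell\|y_i(\mu)-y_i(\nu)\|^2.$$
In particular, $-y_i$ is monotone, $y_i$ is $\ell$-Lipschitz, and $\xi_i$ is continuous.

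*Proof:* Write the strong convexity inequality for agent $i$'s part of $L$ at each of the two minimizers, and add the two inequalities. ∎

**Lemma 2.** Let $M'$ be compact and convex, and let $-V$ be monotone on $M'$. If $\mu=\Pi_{M'}[V(\mu)/\beta]$ and $\nu=\Pi_{M'}[(V(\nu)+e)/\beta]$, then $\|\mu-\nu\|\le\|e\|/\beta$.

*Proof:* Adding $(V(\mu)-\beta\mu)^T(\nu-\mu)\le0$ and $(V(\nu)+e-\beta\nu)^T(\mu-\nu)\le0$ and using monotonicity gives $\beta\|\mu-\nu\|^2\le e^T(\nu-\mu)$. ∎

### B. Communications Model

At each time $t=0,1,\dots$, the cloud posts a price $\mu(t)$ and then observes a state $x(t)$. The initial price $\mu(0)$ is given.

**Assumption 2.** At time $t$, agent $i$ holds the price $\mu(\tau_i(t))$. Each $\tau_i$ is non-decreasing, satisfies $0\le\tau_i(t)\le t$, and tends to infinity. We call $(\tau_1,\dots,\tau_N)$ a *schedule*. ◊

**Assumption 3.** For every $i$ and $t$, the state $x_i(t)$ minimizes $L\big(\cdot\,,x_{-i}(t),\mu(\tau_i(t))\big)$ over $X_i$. If several vectors $x(t)$ have this property, any of them may occur. ◊

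Such a vector exists by Brouwer's theorem. Assumption 3 says that the agents finish their primal computations, as in the limit of infinitely many primal cycles in [1, Remark 2]. It thus isolates the effect of dual asynchrony. In a separable problem it reads $x_i(t)=\xi_i(\mu(\tau_i(t)))$, and $\tau_i$ can also absorb order-preserving delays on the way back to the cloud.

**Definition 2.** A *cloud law* is a deterministic rule that selects $\mu(t+1)\in M$ from $x(0),\dots,x(t)$. It may depend on the *public data* $X,g,M,\alpha,\beta,\mu(0)$, but not on $f$ or the schedule. ◊

**Remark 1.** We say there is *dual agreement* if $\tau_1=\dots=\tau_N$. This is the counterpart of Assumption 6.d of [1]. A blockwise minimizer of a differentiable convex function on a product set is a minimizer, so dual agreement gives $x(t)=\xi(\mu(\tau_1(t)))$. The ensemble then behaves as a separable problem with one agent. ◊

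### C. Accuracy and Cycles

**Definition 3.** A price $\mu$ is *$\epsilon$-clearing* if $\mu=\Pi_M[(Y(\mu)+e)/\beta]$ for some $e$ with $\|e\|\le\epsilon$. ◊

Equivalently, the dual gradient $Y(\mu)-\beta\mu$ lies within $\epsilon$ of the normal cone of $M$ at $\mu$. By Lemma 2, such a price is within $\epsilon/\beta$ of $\hat\mu$. Since delays are unbounded, we measure time in cycles, as [1] does for primal updates.

**Definition 4.** Let $t_0=0$, and let $t_{k+1}$ be the first time $t$ with $\min_i\tau_i(t)>t_k$. Cycle $k$ ends at time $t_k$. ◊

Consider public data of a separable problem with $N$ agents, and a tolerance $\epsilon$, such that
$$\ell R\le K\epsilon,\qquad \beta R\le\epsilon.\tag{2}$$
The second condition keeps the dual regularization at the scale of the tolerance. Let $T^*(N,K)$ be the least $k$ with the following property. For all such data, some cloud law makes $\mu(t)$ $\epsilon$-clearing at all times $t\ge t_k$, for every separable $f$ and every schedule. Define $T(N,K)$ in the same way with the restriction $m=1$. Clearly $T\le T^*$.

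## III. Asynchronous Optimization of Separable Problems

In Sections III and IV the problem is separable and Assumptions 1–3 hold. The *report* of agent $i$ is
$$z_i(t)=g_i(x_i(t))=y_i(\mu(\tau_i(t))).$$
Initially the cloud knows one response of each agent, namely $y_i(\mu(0))=z_i(0)$.

### A. Measuring a Single Response

A *hold* posts one price for one or more consecutive time steps, until the current reports meet a prescribed condition.

**Lemma 3.** A hold ends if the responses to its price meet its condition. If holds are performed back to back from time $1$, then the $h$-th hold either ends by time $t_h$ or never ends.

*Proof:* The first claim follows from $\tau_i(t)\to\infty$. For the second, suppose that the first $h-1$ holds end by $t_{h-1}$ and that hold $h$ is running at $t_h$. From $t_h$ on, and while it runs, all reports are responses to its price. It therefore ends at $t_h$ or never. ∎

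Let $B(t)$ count the times $s\in\{1,\dots,t\}$ with $\mu(s)\ne\mu(s-1)$, and let $C_i(t)$ count those with $z_i(s)\ne z_i(s-1)$. Because $\tau_i$ is non-decreasing, each change of $z_i$ strictly increases $B(\tau_i(\cdot))$. Hence
$$C_i(t)\le B(\tau_i(t)).\tag{3}$$
The *backlog* $D_i=B-C_i$ is known to the cloud. It bounds the number of price changes that agent $i$ may still have to process.

**Lemma 4.** Suppose that at time $s$ the cloud knows $y_i(a)$ and knows that $y_i(p)\ne y_i(a)$. Then it can determine $y_i(p)$ with at most $D_i(s)+3$ holds, posting only $a$ and $p$. At the end, $\tau_i>s$ and $z_i=y_i(p)$. The backlog $D_i$ grows by at most one, and it does not grow if $z_i(s)\ne y_i(a)$.

*Proof:* Alternately hold $a$ until $z_i=y_i(a)$ and hold $p$ until $z_i\ne y_i(a)$. All these holds end, by Lemma 3. Each contains at most one price change. Each except possibly the first contains a change of $z_i$, and so does the first if $z_i(s)\ne y_i(a)$. This proves the claims about $D_i$.

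Stop after the first hold of $p$ that ends with $C_i>B(s)$. This takes at most $D_i(s)+3$ holds. By (3), $\tau_i>s$, so the report is the response to $a$ or to $p$. It differs from $y_i(a)$, so it equals $y_i(p)$. ∎

We call this procedure a *measurement* of $p$ with *reference* $a$.

### B. Learning an Agent's Responses

A measurement needs a price whose response certainly differs from a known one. A single deviating report yields such a price, although the cloud does not know which price caused that report.

**Lemma 5.** Let $a\in M$, and let $M'\subset M$ be compact and convex. Let $w\in y_i(M')$ satisfy $\|w-y_i(a)\|\ge\delta/2>0$, and let $b$ minimize $\mu^T(w-y_i(a))$ over $\mu\in M'$. Then $\|y_i(b)-y_i(a)\|\ge\Delta$, where $\Delta=\delta^2/(16\ell R)$. If $m=1$, one may take $\Delta=\delta/2$.

*Proof:* Write $w=y_i(p)$ with $p\in M'$, and put $d=\|y_i(b)-y_i(a)\|$. By Lemma 1 and the choice of $b$,
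$$\frac1\ell\|w-y_i(b)\|^2\le(b-p)^T\big(w-y_i(a)\big)+(b-p)^T\big(y_i(a)-y_i(b)\big)\le Rd .$$
Since $d\le\ell R$, we get $\delta/2\le\sqrt{\ell Rd}+d\le2\sqrt{\ell Rd}$.

If $m=1$, then $y_i$ is non-increasing. The choice of the endpoint $b$ places $w$ between $y_i(a)$ and $y_i(b)$. ∎

**Lemma 6.** In the setting of Lemma 5, suppose the cloud knows $y_i(a)$ and $w$. Using finitely many holds, all at prices in $\operatorname{conv}(M'\cup\{a\})$, it can find

- a continuous function $\tilde y_i$ with $\|\tilde y_i-y_i\|\le\delta$ on $M'$, and
- the exact response of agent $i$ at some point of $M'$.

If $m=1$ and $M'=M$, then $(12\ell R/\delta+3)(D_i+5)$ holds suffice, where $D_i$ is the initial backlog.

*Proof:* Measure $b$ with reference $a$. Choose a walk $a=p_0,p_1,\dots,p_Q$ in $\operatorname{conv}(M'\cup\{a\})$ with steps of length at most $\Delta/(3\ell)$. Choose it so that $p_Q\in M'$ and every point of $M'$ is at distance less than $\delta/\ell$ from some $p_j$.

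Suppose $y_i(p_{j-1})$ is known. One of $y_i(a)$ and $y_i(b)$ is at least $\Delta/2$ away from it, while $\|y_i(p_j)-y_i(p_{j-1})\|\le\Delta/3$. The corresponding price is a valid reference for measuring $p_j$. In this way all the $y_i(p_j)$ are found. Let $\tilde y_i(\mu)$ be their average with weights proportional to $\max\{0,\delta/\ell-\|\mu-p_j\|\}$. The error bound follows from Lipschitz continuity.

If $m=1$ and $M'=M$, walk to one end of $M$ and then to the other, so that $Q\le12\ell R/\delta+2$. For $j\ge2$, the measurement of $p_j$ starts with the report $y_i(p_{j-1})$, which differs from the response to its reference. Only the first two measurements can therefore increase the backlog. Each of the $Q+1$ measurements takes at most $D_i+5$ holds. ∎

### C. Cloud Dual Update Law

An agent whose report never changes cannot be learned in this way. The cloud therefore treats each response as constant until this is contradicted, and it does so at a sequence of accuracies. Fix $\delta_1>0$ and put
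$$\delta_{n+1}=\frac{\delta_n}{4+4N\ell/\beta},\qquad r_n=\frac{2N\delta_n}{\beta}.\tag{4}$$

The cloud keeps a finite stack of *levels*. Level $n$ has a compact convex domain $M_n$, with $M_1=M$, and a model $\tilde y_i^n$ of each agent. At that level the agent is either

- *frozen*, meaning that $\tilde y_i^n$ is a constant $\bar z_i^n$ copied from one of its reports, or
- *learned*, meaning that $\tilde y_i^n$ comes from Lemma 6 with $M'=M_n$ and $\delta=\delta_n$.

The level also has a *candidate* $c_n$, which is any solution of
$$c_n=\Pi_{M_n}\Big[\frac1\beta\sum_i\tilde y_i^n(c_n)\Big].\tag{5}$$
One exists by Brouwer's theorem. Each agent has an *anchor* $a_i$, which is a price where its response is known exactly.

A report $z_i(t)$ is *certified* for $M_n$ if $\mu(s)\in M_n$ for all $s\le t$ with $B(s)\ge C_i(t)$. By (3), a certified report belongs to $y_i(M_n)$. A frozen value is certified if the report it was copied from was certified. Every report is certified for $M_1$.

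**Algorithm 1** (with depth $n_{\max}\in\{1,\infty\}$).

*Step 0:* Set $a_i=\mu(0)$ for all $i$. Create level 1 with every agent frozen at $z_i(0)$.

*Step 1:* Let $n$ be the top level. Post $c_n$ for one time step and read the reports.

*Step 2:* Say that agent $i$ *violates* level $j$ if it is frozen there and $\|z_i-\bar z_i^j\|>\delta_j$. If some level is violated, take the lowest such level $j$ and a violating agent $i$. Delete all levels above $j$, and then proceed as follows.

- If $z_i$ and $\bar z_i^j$ are both certified for $M_j$, let $w$ be one of them at distance at least $\delta_j/2$ from $y_i(a_i)$. Learn agent $i$ at level $j$ by Lemma 6 with $a=a_i$. Move $a_i$ to the point of $M_j$ supplied by that lemma.
- Otherwise set $\bar z_i^j:=z_i$.

Recompute $c_j$ and return to Step 1.

*Step 3:* If no level is violated and $n<n_{\max}$, create level $n+1$. Its domain is $M_{n+1}=\{\mu\in M_n:\|\mu-c_n\|\le r_n\}$, and every agent is frozen at its current report. Whether or not a level is created, return to Step 1. △

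## IV. Convergence of the Cloud Update Law

### A. Exact Convergence

**Theorem 1.** Let Assumptions 1–3 hold and let the problem be separable. Under Algorithm 1 with $n_{\max}=\infty$, we have $(x(t),\mu(t))\to(\hat x,\hat\mu)$ on every schedule. The same holds for non-separable problems on schedules with dual agreement, with the ensemble treated as one agent.

*Proof:* The second claim follows from the first and Remark 1.

We show by induction that each level eventually exists and is never again changed. Suppose this is true of the levels below $n$. From some time on, level $n$ exists and is never deleted, so $M_n$ is fixed. Every price posted afterwards lies in $M_n$, except possibly while an agent is learned from an anchor outside $M_n$. This happens at most once per agent, because the anchor then moves into $M_n$ and stays there. Hence
$$\mu(t)\in M_n\quad\text{for all large }t.\tag{6}$$

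Suppose that Step 2 handles a violation of level $n$ by agent $i$ infinitely often. Then $z_i$ changes infinitely often, so $C_i\to\infty$. By (6), all sufficiently late reports of agent $i$ are certified for $M_n$. Within two further violations it becomes learned at level $n$, and it cannot violate that level again. This contradiction completes the induction.

From now on, $M_n$, $\tilde y_i^n$ and $c_n$ denote final values. The sets $M_n$ are nested and their diameters tend to zero. By (6), $\mu(t)$ converges to their common point $\mu_\infty$, and so $z_i(t)\to y_i(\mu_\infty)$. Step 2 is reached infinitely often, and eventually it finds no violation of level $n$. Every agent frozen at that level therefore satisfies $\|y_i(\mu_\infty)-\bar z_i^n\|\le\delta_n$.

It remains to identify $\mu_\infty$. Using each agent's status at level $n$, define
$$W_n(\mu)=\sum_{i\text{ learned}}\big(y_i(\mu)-y_i(c_n)+\tilde y_i^n(c_n)\big)+\sum_{i\text{ frozen}}\bar z_i^n .$$
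Then $-W_n$ is monotone, $W_n$ is $N\ell$-Lipschitz, and
$$c_n=\Pi_{M_n}[W_n(c_n)/\beta],\qquad\|W_n(\mu_\infty)-Y(\mu_\infty)\|\le N\delta_n.\tag{7}$$

Since $c_n\in M_{n+1}\subset M_n$, the first identity also holds with $M_{n+1}$ in place of $M_n$. Lemma 2 on $M_{n+1}$, together with $\|c_{n+1}-\mu_\infty\|\le r_{n+1}$, gives
$$\beta\|c_{n+1}-c_n\|\le\|W_{n+1}(c_{n+1})-W_n(c_{n+1})\|\le N\delta_n+N\delta_{n+1}+2N\ell r_{n+1}.$$
For $k>n$ we have $\|c_k-c_{n+1}\|\le r_{n+1}$. By (4),
$$\|c_k-c_n\|\le\frac{r_n}2+\Big(\frac32+\frac{2N\ell}\beta\Big)r_{n+1}<r_n .$$

Thus $c_k$ is interior to every ball used to define $M_k$. The sets $M_k$ and $M$ coincide near $c_k$, so $c_k=\Pi_M[W_k(c_k)/\beta]$. Letting $k\to\infty$ and using (7) gives $\mu_\infty=\Pi_M[Y(\mu_\infty)/\beta]$. By (1), $\mu_\infty=\hat\mu$. Continuity of the $\xi_i$ gives $x(t)\to\hat x$. ∎

### B. Convergence Rates

We now bound the number of cycles needed for a tolerance chosen in advance.

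**Theorem 2.** There is an absolute constant $C_0$ such that, for all $N\ge1$ and $K\ge1$,
$$T(N,K)\le6\,(17NK)^N\qquad\text{and}\qquad T^*(N,K)\le(C_0N^2K)^{2N+4}.$$

*Proof of the first bound:* Run Algorithm 1 with $n_{\max}=1$ and $\delta_1=\epsilon/N$. Regard each wait for a violation as one hold. Every violation leads to a new agent being learned, so at most $N$ occur.

Let $H_k$ be the number of holds completed when the $k$-th agent has been learned, with $H_0=0$. A backlog never exceeds the number of holds so far. Lemma 6 therefore gives
$$H_{k+1}\le H_k+1+15NK(H_k+6).$$
It follows that $H_{k+1}+6\le17NK(H_k+6)$, and so $H_k+6\le6(17NK)^k$.

By Lemma 3, the final hold, which never ends, begins within $6(17NK)^N$ cycles. During it the reports become $y_i(c_1)$ without causing a violation. Every model is then accurate to $\epsilon/N$ at $c_1$, and (5) shows that $c_1$ is $\epsilon$-clearing. ∎

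For large $m$, learning a response on all of $M$ is too expensive. The second bound uses a different law, which learns each agent only along a few segments and then keeps it synchronized.

*Proof of the second bound:* Increasing $\ell$ if necessary, assume $\ell R=K\epsilon$. Then $\beta\le\ell$. Set
$$a=\mu(0),\qquad\delta=\frac\epsilon{2N},\qquad\Delta=\frac{\delta^2}{16\ell R},\qquad h=\frac{\Delta}{4\ell(N+3)} .$$
Note that $R/h=O(N^3K^2)$.

*Markers.* Agents are *activated* one at a time. An active agent $i$ has a price $b_i$ with $\|y_i(b_i)-y_i(a)\|\ge\Delta$, and a grid of spacing at most $h$ on the segment $[a,b_i]$. Let $S$ consist of $a$ and these grids. We can arrange that $|S|\le Q$, where $Q$ is a constant multiple of $N^4K^2$. The responses of all active agents will be known on $S$.

Along agent $i$'s grid, consider the component of $y_i-y_i(a)$ in the direction of $y_i(b_i)-y_i(a)$. It goes from $0$ to at least $\Delta$ in steps of size at most $\ell h$. Take the first grid points at which it reaches $0,4\ell h,\dots,4(N+3)\ell h$. These $N+4$ points are the *markers* of agent $i$. Their responses are pairwise more than $2\ell h$ apart.

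*Rounds.* Call a price *familiar* if it is within $h$ of a price where the responses of all active agents are known. A *round* at a familiar price $p$ gives each active agent one turn, in a fixed order. We maintain the following invariant.

> At agent $i$'s turn, the cloud knows a time $s\le\tau_i$ such that $p$ and the prices posted from time $s$ on take at most $N+3$ values, all familiar.

Agent $i$'s response to each of these values is known to within $\ell h$, so each value rules out at most one marker. The cloud can thus choose a marker $\sigma$ whose response differs from the responses to all of them.

It holds $\sigma$ until $z_i=y_i(\sigma)$, at which point $\tau_i$ must lie within this hold. It then holds $p$ until $z_i\ne y_i(\sigma)$. Now $z_i=y_i(p)$, and the start of the hold of $p$ serves as the new $s$. A round therefore finds all active responses at $p$ with at most $2N$ holds.

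Between two rounds we will at most continue to post the same price and perform one measurement on $S$. At its next turn, agent $i$ then faces at most two round prices, $N-1$ markers and two measurement prices. The invariant is preserved.

*Descent.* Define
$$F(\mu)=\beta\mu-\sum_{i\text{ active}}y_i(\mu)-\sum_{i\text{ inactive}}y_i(a),\qquad\Lambda=2N\ell .$$
By Lemma 1, $F$ is $(1/\Lambda)$-cocoercive. Starting from $a$, iterate $p^+=\Pi_M[p-F(p)/\Lambda]$. Move from each iterate to the next by rounds at points at most $h$ apart, which supplies the required values of $F$.

The iteration composes two firmly non-expansive maps. For a fixed point $p^*$, it therefore satisfies
$$\|p^+-p^*\|^2\le\|p-p^*\|^2-\tfrac12\|p^+-p\|^2 .$$
Within $O(N^2K^2)$ iterations, and hence $O(Q^2)$ holds, we reach $\|p^+-p\|\le\epsilon/(4\Lambda)$. Put $c=p^+$. The vector $\Lambda(p-c)-F(p)$ lies in the normal cone of $M$ at $c$, and it is within $\epsilon/2$ of $-F(c)$.

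After the round at $c$, hold $c$ until an inactive agent $j$ has $\|z_j-y_j(a)\|>\delta$. If this never happens, then $-F(c)$ is within $N\delta=\epsilon/2$ of $Y(c)-\beta c$, so $c$ is $\epsilon$-clearing. Otherwise activate agent $j$ and restart the descent.

*Activation.* Obtain $b_j$ from Lemma 5 with $M'=M$ and $w=z_j$. Run rounds along the new grid, and add it to $S$. Measure agent $j$ at $b_j$, and then at every point of $S$, working outward from $a$ along each segment. References are chosen from $\{a,b_j\}$ as in Lemma 6, which is possible because $h\le\Delta/(3\ell)$. After each measurement, run a round at $a$ for the previously active agents.

Finally, declare agent $j$ active and place it first in the order. By Lemma 4, $\tau_j$ has reached the first hold of its last measurement. At its first turn it faces at most two measurement prices, $N-1$ markers, $a$ and the new round price. The invariant therefore holds for agent $j$ as well.

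*Counting.* Suppose $H$ holds precede an activation. A measurement adds at most one to $D_j$, and a round adds at most $2N$. Hence $D_j\le H+O(NQ)$ throughout the activation. By Lemma 4, the total number of holds after this activation and the next descent is at most $(Q+1)H+O(NQ^2)$.

There are at most $N$ activations, so the final hold is preceded by $O(N(Q+1)^{N+2})$ holds. Lemma 3 completes the proof. ∎

## V. A Lower Bound for Every Cloud Update Law

The exponential growth in Theorem 2 is unavoidable, even when the agents merely bid for one divisible good.

**Theorem 3.** If $K\ge20N$, then $T(N,K)\ge\big(K/(20N)\big)^N$. Consequently $T(N,K)=\Theta(K^N)$ for each fixed $N$.

*Proof:* Let $J=\lfloor K/5\rfloor$ and $\epsilon=1/5$. Take the public data
$$X_i=[0,1],\quad g(x)=\sum_ix_i-\frac25,\quad M=[0,J],\quad\mu(0)=J,\quad\alpha=1,\quad0<\beta\le\frac1{5J}.$$
These satisfy (2) with $\ell=1$ and $R=J$. The costs are $f_i(x_i)=-\theta_ix_i$, with $\theta_i\in\{0,\dots,J\}$. Agent $i$ has state $1$ at prices $\mu\le\theta_i-1$ and state $0$ at prices $\mu\ge\theta_i$.

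Suppose $\theta_{\max}:=\max_i\theta_i\ge1$. Then $Y(\mu)-\beta\mu\ge2/5$ for $\mu\le\theta_{\max}-1$, and $Y(\mu)-\beta\mu\le-2/5$ for $\mu\ge\theta_{\max}$. Hence
$$\text{every }\epsilon\text{-clearing price lies in }(\theta_{\max}-1,\theta_{\max}).\tag{8}$$

Fix a law that eventually posts only $\epsilon$-clearing prices, for all these costs and all schedules. Put
$$q=\Big\lfloor\frac{J-1}{2N}\Big\rfloor\ge1,\qquad P_k=(q+1)^k.$$
The true costs will be $\theta_k=kq+1$. Note that $\theta_N\le J-Nq$.

*The schedule.* We construct times $0=v_0<u_1<v_1<u_2<v_2<\cdots$, and call $(u_r,v_r)$ the $r$-th *swing*. Stage $k\in[N]$ consists of the swings with $P_{k-1}\le r<P_k$. It starts immediately after the preceding stage ends. For $r$ in stage $k$, set
$$d(r)=(k-1)q+\lfloor r/P_{k-1}\rfloor,$$
so that $(k-1)q<d(r)\le kq$.

Let $u_r$ be the first time after $v_{r-1}$ with $\mu<d(r)$. Let $v_r$ be the first time after $u_r$ with $\mu>J-d(r)$. During stage $k$:

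- agents $i<k$ always hold the current price;
- agent $k$ receives the current price at the times $u_r$ and $v_r$, and at no others;
- agents $i>k$ receive the current price at the times $v_r$, and at no others.

Until stage $k$ ends, the agents $i>k$ show only the state $0$. Agent $k$ shows $1$ on the intervals $[u_r,v_r)$ of stage $k$, and $0$ at all other times up to the end of that stage.

*Every swing occurs.* Suppose $r$ is the first index for which $u_r$ or $v_r$ does not exist, so that its stage $k$ continues forever. Write $P=P_{k-1}$ and $d=d(r)$. We find other costs and a valid schedule that produce the same observations.

Keep the costs and schedules of the agents $i<k$. Give the agents $i>k$ the value $\theta_i=0$ and no delay, so that they always show $0$.

Let agent $k$ replay old swings. It holds $\mu(0)$ initially. For $P\le\rho<r$, it receives $\mu(u_{\rho-P+1})$ at time $u_\rho$ and $\mu(v_{\rho-P+1})$ at time $v_\rho$. These deliveries are in order, and each price was posted no later than its delivery.

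Every replayed index $\rho'=\rho-P+1$ is at most $r-P$. It follows that $d(\rho')\le d-1$, whether $\rho'$ belongs to stage $k$ or to an earlier stage. The replayed low prices are thus at most $d-1$, and the replayed high prices are at least $J-d+1$. For either choice $\theta_k\in\{d,J-d+1\}$, agent $k$ shows the observed states up to time $v_{r-1}$. In both cases $\theta_{\max}=\theta_k$.

If $u_r$ does not exist, all prices after $v_{r-1}$ are at least $d$. Choose $\theta_k=d$, and let agent $k$ hold the current price at all those times. It shows $0$ forever, as observed.

If $u_r$ exists but $v_r$ does not, all prices from $u_r$ on are at most $J-d$. Choose $\theta_k=J-d+1$, and let agent $k$ hold the current price from $u_r$ on. It shows $1$ from then on, as observed.

In each case the law sees the same states and posts the same prices. By (8), all sufficiently late prices fail to be $\epsilon$-clearing. This contradicts the choice of law.

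*Counting cycles.* All $P_N-1$ swings therefore occur. After the last one, let every agent hold the current price. At each time $v_r$, every agent has $\tau_i=v_r$, so $t_r\le v_r$ by induction.

For $r=P_N-1$, we have $\mu(v_r)>J-Nq\ge\theta_N$, and this price is not $\epsilon$-clearing. Hence $T(N,K)\ge(q+1)^N$. Finally, $q+1\ge J/(2N)\ge K/(20N)$. ∎

**Remark 2.** For these costs, one projected gradient step with stepsize $1$ is an exact best response. The lower bound therefore also applies to the primal update of [1] with that stepsize. Moreover, the alternative schedules in the proof eventually have no delay. Thus any law that succeeds whenever the network eventually becomes synchronous needs at least $(K/(20N))^N$ cycles on some schedule. ◊

**Remark 3.** If agents echo an alternating bit, the cloud obtains $Y(\mu)$ with one hold. For $m=1$, bisection then takes $O(\log(2NK))$ cycles. With dual agreement but no echo, Remark 1 gives $\Theta(K)$ cycles, where $K$ is computed for the ensemble. Without agreement the cost is $\Theta(K^N)$. The exponent is the number of independently delayed copies of the price. ◊

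## VI. Non-Convergence in the Non-Separable Case

The preceding upper bounds rest on (3): each change in an agent's report uses up a price change. Coupled agents that hold different prices can change state without receiving any new price, and this defeats every law.

**Theorem 4.** For all $\alpha,\beta>0$, there are public data with two scalar agents and one convex quadratic constraint, and three convex quadratic costs, with the following property. For every cloud law, one of these costs has a run satisfying Assumptions 1–3 in which $x(t)\not\to\hat x$ and $\mu(t)\not\to\hat\mu$.

*Proof:* It suffices to treat $\alpha=1$ and $\beta=1/10$. For other values, put $s=\sqrt{10\alpha\beta}$, and multiply the costs by $\alpha$, the constraint by $s$, and all prices by $\alpha/s$. This multiplies $L$ by $\alpha$.

Take $X=[0,1]^2$, $M=[0,200]$, $\mu(0)=200$ and
$$g(x)=(2x_1-x_2)^2+x_1+x_2-1 .$$
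The three costs are
$$f^A=-7x_1-2x_2,\qquad f^B=25(x_1-2x_2)^2+x_1-x_2,\qquad f^C=25(x_1-2x_2)^2+x_1-102x_2 .$$

Write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$, so that $g(\mathbf 0)=-1$ and $g(\mathbf 1)=2$. Suppose the agents hold the prices $p_1$ and $p_2$. The table lists $\big(\partial_{x_1}L(x,p_1),\partial_{x_2}L(x,p_2)\big)$.

| Cost | At $x=\mathbf 0$ | At $x=\mathbf 1$ |
|---|---|---|
| $f^A$ | $(p_1-7,\ p_2-2)$ | $(5p_1-6,\ -p_2-1)$ |
| $f^B$ | $(p_1+1,\ p_2-1)$ | $(5p_1-48,\ 100-p_2)$ |
| $f^C$ | $(p_1+1,\ p_2-102)$ | $(5p_1-48,\ -p_2-1)$ |

Assumption 3 permits $\mathbf 0$ exactly when both of its entries are non-negative. It permits $\mathbf 1$ exactly when both of its entries are non-positive.

By (1), $\hat x=\mathbf 0$ would require $\hat\mu=0$, and $\hat x=\mathbf 1$ would require $\hat\mu=20$. The table excludes both, so $\hat x\notin\{\mathbf 0,\mathbf 1\}$ for all three costs.

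Fix a law and show it the following states. Begin with $\mathbf 0$. Switch to $\mathbf 1$ as soon as the price is at most $1$, switch back to $\mathbf 0$ as soon as it is at least $8$, and continue in this way. We claim that the resulting sequence is a valid run for one of the three costs.

If there are infinitely many switches, take $f^A$. Deliver the current price to both agents at the switching times and at no others. The table shows that this run is valid.

Otherwise, let $t^*$ be the last switching time, with $t^*=0$ if there is none. Before $t^*$, let agent 2 keep the price $200$, and let agent 1 receive only the price that caused the first switch, at the time of that switch. For both $f^B$ and $f^C$, the state $\mathbf 0$ is permitted at $p_1=p_2=200$, and both $\mathbf 0$ and $\mathbf 1$ are permitted when $p_1\le1$ and $p_2=200$. The history before $t^*$ is therefore valid for both costs. From $t^*$ on, let both agents hold the current price.

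- If the final state is $\mathbf 0$, all prices from $t^*$ on exceed $1$, and the run is valid for $f^B$.
- If the final state is $\mathbf 1$, all prices from $t^*$ on are below $8$, and the run is valid for $f^C$.

In every case $x(t)\in\{\mathbf 0,\mathbf 1\}$ for all $t$, so $x(t)\not\to\hat x$. If $\mu(t)$ converged to $\hat\mu$, every limit point of $x(t)$ would be a blockwise minimizer of $L(\cdot,\hat\mu)$ and would equal $\hat x$. Hence $\mu(t)\not\to\hat\mu$ as well. ∎

**Remark 4.** The proof lets two agents with fixed, different prices move between two equilibria. The projected gradient agents of [1] can do this when their messages to each other are delayed. Under $f^B$ or $f^C$, with $p_1\le1$ and $p_2=200$, each agent's best response to a neighbor's value in $\{0,1\}$ is to copy it. The relevant signs in the table are strict, so finitely many gradient steps reach that value.

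Start from $(0,1)$, let agent 2 move to $0$, and delay its message. Agent 1 can now copy the stale value $1$, and agent 2 can follow. The arrival of the delayed $0$ then reverses both. This can be repeated indefinitely, with all messages delivered in order. ◊

## VII. Conclusion

For deterministic clouds that observe unlabelled best responses, the role of dual synchrony depends on separability. Without synchrony, no law solves all non-separable problems, which extends the counterexample of [1] from one law to all of them. Separable problems remain solvable, but with one constraint and a fixed number $N$ of agents they take $\Theta(K^N)$ cycles in the worst case.

The laws constructed here establish what is possible in principle. They rely on exact best responses, exact observations and a common initial price, and their computational cost was not counted. For several constraints, the optimal exponent of $K$ lies between $N$ and $2N+4$ and remains to be determined. It is also open what a cloud can achieve when it observes only the total $g(x)$.
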